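# The Shortest Attack-Free Interval for Identifying Causal Sensor Attacks from Noise-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many consecutive attack-free samples are needed to identify the compromised sensors of an unknown, controllable, noise-free linear system with $m$ inputs and order $n\le\bar n$, where $\bar n$ is known. The input carries a Gaussian watermark. The attacker knows the model and all past signals, but not the future watermark. For nonsingular state matrices, we determine the worst-case answer exactly. An attack-free interval starting at time $k_0$ permits almost-sure identification for all such systems if and only if its length is at least
$$\max\{\bar n,\ (m+2)\bar n-\max\{k_0-1,0\}\},$$
except that one more sample is needed when $m=\bar n=1$ and $k_0=3$. Away from the start of the record, $\bar n$ samples therefore suffice for any number of inputs. The previous worst-case guarantee required $2(m+1)\bar n+m$. Sufficiency extends to singular state matrices if no sensor is attacked only during the first $n$ samples. The bound is attained by an algorithm whose cost in exact arithmetic is linear in the number of sensors and in the record length.

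## I. Introduction

A feedback system can be misled through its sensors, and its operator needs to know which of them to trust. When the model is known, undetectable attacks are well understood [2], and a random watermark on the input helps to expose forged measurements [3], [4]. Without a model the task is harder, because the attacker may imitate a different plant.

The paper [5] detects attacks from data after an initial attack-free period. In [6], it is shown that attacks on arbitrarily poisoned data cannot be detected with certainty without further assumptions. The paper [7] estimates Markov parameters under adversarial disturbances. For clean data, [8] characterizes the records that determine a system, and [9] finds the shortest such experiment, improving on the fundamental lemma [10]. The paper [11] shows, for linearly parameterized analytic systems, that almost every input identifies the model if some input does.

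The closest work is that of Shinohara, Johansson, and Sandberg [1]. They assume a watermarked input and an attack-free interval of length $\tau$ at an unknown position. Their main theorem identifies the compromised sensors, however many there are, provided that
$$\tau\ge (m+1)(\bar n+n)+m. \tag{1}$$
Here $\bar n=q-1\ge n$, where $q$ is the depth of their Hankel matrices. Their proof learns the plant from the attack-free interval. Any argument of that kind needs on the order of $m\bar n$ clean samples, even if it uses the optimal experiment length of [9].

In this paper, we show that the interval need not be long enough to learn the plant. An attacker who forges a linear system in real time becomes committed to that system, and a few honest samples then reveal whether it is the true one. For noise-free controllable systems and causal attacks, our contributions are as follows.

1. We prove that $\tau\ge\bar n$ suffices whenever the interval contains a time $k\ge(m+2)\bar n$, with one first-order exception. For somewhat later intervals, $\tau\ge n$ suffices. If the state matrix is singular, we exclude attacks confined to the first $n$ samples, some of which are undetectable.
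2. We prove a matching converse. It gives the minimal length at every position of the interval, in the worst case over plants of order at most $\bar n$ with nonsingular state matrix.
3. We give an algorithm that attains this length and tests each sensor separately.

We also show that $\tau\ge(m+1)\bar n+n$ suffices at any position, which is $m(n+1)$ samples fewer than (1). This part adapts [9]. As in [1], all sensors may be compromised. In addition, each sensor may have its own attack-free interval, chosen adaptively by the attacker.

Section II formulates the problem. Section III presents the identification condition and the algorithm, and Section IV gives the converse. Section V compares the bounds numerically, and Section VI concludes. The longer proofs are in the appendices.

*Notations.* We write $[a,b]$ for an integer interval and $C_i$ for the $i$th row of $C$. For a formal power series $F$ in the delay variable $z$, $[F]_k$ is the coefficient of $z^k$, and $F_{\le k}$ is the truncation to degree $k$. The least $k$ with $[F]_k\ne0$ is $\operatorname{ord}F$, and $F=O(z^t)$ means $\operatorname{ord}F\ge t$. The symbol $\equiv$ denotes equality modulo $z^N$, where $N$ is the record length. Throughout,
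$$M\triangleq(m+2)\bar n .$$

## II. Problem Formulation

### A. System Model and Input Design

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+a(k), \tag{2}$$
with state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^m$, received output $y(k)\in\mathbb R^p$, and attack $a(k)\in\mathbb R^p$, where $n,m,p\ge1$. Let $\mathcal P\triangleq[1,p]$. The compromised set is
$$\mathcal A^*\triangleq\{i\in\mathcal P: a_i(k)\ne0\text{ for some }k\in[0,N-1]\}.$$

**Assumption 1.** The pair $(A,B)$ is controllable. The operator knows $u(k)$ and $y(k)$ for $k\in[0,N-1]$ and an integer $\bar n\ge n$, but not $A$, $B$, $C$, $n$, or $x(0)$.

**Assumption 2.** The input is $u(k)=u_{\rm nom}(k)+w(k)$, where $w(k)\sim\mathcal N(0,\varphi^2I_m)$ with $\varphi>0$. The watermark $w(k)$ is independent of the history
$$\big(x(0),\ u(0),\dots,u(k-1),\ y(0),\dots,y(k),\ u_{\rm nom}(k)\big).$$

This is the information pattern of [1, Assumptions 2 and 3], written as one condition. It allows feedback. It also allows every *causal* attack, in which $a(k)$ is computed from the model, the states up to time $k$, and the earlier inputs and outputs. In particular, past values of the watermark need not be secret.

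**Assumption 3.** Either $A$ is nonsingular, or every $i\in\mathcal A^*$ has $a_i(k)\neq0$ for some $k\in[n,N-1]$.

**Remark 1.** Assumption 3 cannot be dropped. Take $A=0$ and $B=C=1$, and attack only at time $0$. The data then equal the attack-free data from the initial state $x(0)+a(0)$. This example must also be excluded from [1, Theorem 1]. The proof there treats the case in which all compromised sensors are attacked immediately after the attack-free interval, and Assumption 3 holds in that case.

### B. Data Representation

Fix a sensor $i$, and let $U$, $Y$, and $D$ be the generating polynomials of $u(k)$, $y_i(k)$, and $a_i(k)$ over $k\in[0,N-1]$. Define
$$G\triangleq\sum_{k\ge1}C_iA^{k-1}Bz^k,\qquad F_\delta\triangleq\sum_{k\ge0}C_iA^k\delta\, z^k\quad(\delta\in\mathbb R^n).$$
Then (2) gives
$$Y\equiv GU+F_{x(0)}+D. \tag{3}$$

Let $\mathcal V_d$ be the real vector space of triples $v=(\alpha,\beta,\gamma)$, with $\alpha,\gamma\in\mathbb R[z]$ and $\beta\in\mathbb R[z]^{1\times m}$, such that
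$$\deg\alpha\le d,\qquad \deg\beta\le d,\qquad \beta(0)=0,\qquad \deg\gamma<d.$$
The *residual* of $v$ is
$$\rho(v)\triangleq\alpha Y-\beta U-\gamma .$$

A *model of order $d$* is an element $\theta\in\mathcal V_d$ with $\alpha(0)=1$. It describes a single-output system with $d$ states in observer canonical form. Its transfer function is $\beta/\alpha$, and $\gamma$ encodes its initial state. The model *fits* if $\rho(\theta)\equiv0$. A pair $(\alpha,\beta)$ belongs to a fitting model exactly when
$$y_i(k)+\sum_{j=1}^d[\alpha]_j\,y_i(k-j)=\sum_{j=1}^d[\beta]_j\,u(k-j),\quad k\in[d,N-1]. \tag{4}$$

A model is *minimal* if its observer form is controllable. By realization theory [12], this holds exactly when $d$ is the least order possible for its transfer function, and $(\alpha,\beta)$ is then determined by that transfer function.

Since $(A,B)$ is controllable, factoring out the unobservable subspace of $(A,C_i)$ gives a minimal realization of $G$, of some order $n_i\le n$. Let $(\alpha^*,\beta^*)$ be the corresponding pair. Then
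$$G=\beta^*/\alpha^*,\qquad \{F_\delta:\delta\in\mathbb R^n\}=\{\gamma/\alpha^*:\deg\gamma<n_i\}. \tag{5}$$

We call sensor $i$ *consistent* if a minimal model of order at most $\bar n$ fits its data.

### C. Partially Attack-Free Data

A nonempty interval $\mathcal K_0=[k_0,k_0+\tau-1]\subseteq[0,N-1]$ is *attack-free* for sensor $i$ if $a_i$ vanishes on it. The operator knows neither $k_0$ nor $\tau$.

**Problem 1.** Determine the pairs $(k_0,\tau)$ for which $\mathcal A^*$ can be recovered almost surely, and find an algorithm that recovers it.

## III. Data-Driven Attack Identification with Short Attack-Free Intervals

We first reduce the problem to a deterministic one. We then state the identification condition and the algorithm.

### A. Preliminaries

Let $\mathbb F_r\subset\mathbb R$ be the field generated by the entries of
$$A,\ B,\ C,\ x(0),\quad u(0),\dots,u(r-1),\quad y(0),\dots,y(r).$$
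A record is *generic* if, for every $r\in[0,N-1]$, the entries of $u(r)$ are algebraically independent over $\mathbb F_r$.

A *derivation* is an additive map $\partial$ satisfying $\partial(st)=s\,\partial t+t\,\partial s$. We apply derivations to vectors and series coefficientwise.

**Lemma 1.** *Under Assumption 2, the record is generic almost surely. For a generic record, any $r\in[0,N-1]$, and any $e\in\mathbb R^m$, there is a derivation $\partial_r:\mathbb R\to\mathbb R$ that vanishes on $\mathbb F_r$ and satisfies $\partial_rU=z^re$.*

*Proof.* See Appendix A. ∎

The lemma lets us differentiate with respect to $u(r)$ even when the attacker's strategy is discontinuous.

Next, for $t\in[0,N]$, define
$$\mathcal H_t\triangleq\{v=(\alpha,\beta,\gamma)\in\mathcal V_{\bar n}:\ \alpha(0)=0,\ \rho(v)=O(z^t)\}.$$
These spaces decrease with $t$, and $\dim\mathcal H_0=M$. The space $\mathcal H_t$ consists of the changes to a fitting model that preserve its first $t$ outputs.

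**Lemma 2.** *Suppose that the record is generic and that a model of order $d\le\bar n$ fits. Then $\mathcal H_t=\mathcal H_N$ whenever $(m+1)\bar n+d\le t\le N$. In particular, this holds whenever $M\le t\le N$.*

*Proof.* See Appendix B. ∎

Lemma 2 is a version of the rank-increase argument in [9, Lemmas 5 and 6], proved with a shift argument familiar from partial realization theory [13]. For our purposes it is essential that the fitting model may depend on the input.

### B. Attack Identification Condition

We call an interval *admissible* if it satisfies at least one of the following conditions.

- **(C1)** $\tau\ge(m+1)\bar n+n$.
- **(C2)** $\tau\ge\bar n$, $\ k_0+\tau\ge M+1$, and $(m,\bar n,k_0,\tau)\ne(1,1,3,1)$.
- **(C3)** $\tau\ge n$ and $k_0+\tau\ge M+\bar n+n$.

**Proposition 1.** *Suppose that Assumption 1 holds, the record is generic, and sensor $i$ has an admissible attack-free interval. Then every model of order at most $\bar n$ that fits its data has transfer function $G$. For this conclusion, $\tau\ge n$ in (C3) may be replaced by $\tau\ge1$.*

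*Proof.* See Appendix C. ∎

The idea is as follows. By Lemma 2, a forger has no choices left after $M$ samples. Each attack-free sample forces the forged and true outputs to agree, and this has probability zero if their difference involves an input that the forger could not foresee. The forger can delay the effect of new inputs by copying the leading Markov parameters of the plant. The proof shows that, under (C2), too few free parameters then remain to match $\bar n$ samples.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. With probability one, if every sensor has an admissible attack-free interval, then*
$$\mathcal A^*=\{i\in\mathcal P:\text{ sensor } i \text{ is not consistent}\}.$$
*The intervals may depend on the sensor and on the realization of the data.*

*Proof.* By Lemma 1, we may fix a generic record. If $i\notin\mathcal A^*$, then sensor $i$ is consistent by (3) and (5).

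Conversely, suppose that a minimal model $(\alpha,\beta,\gamma)$ of order $d\le\bar n$ fits. Proposition 1 gives $\beta/\alpha=G$, so $d=n_i$ and $(\alpha,\beta)=(\alpha^*,\beta^*)$. By (3) and (5),
$$D\equiv\gamma/\alpha^*-F_{x(0)}=F_\delta$$
for some $\delta$. That is, $a_i(k)=C_iA^k\delta$ throughout the record.

Every admissible interval has $\tau\ge n$, so $A^{k_0}\delta$ is unobservable from $C_i$. Let $\tilde A$ and $\tilde\delta$ be induced by $A$ and $\delta$ on the quotient by the unobservable subspace. Then $\tilde A^{k_0}\tilde\delta=0$. The quotient has dimension at most $n$, so $\tilde A^n\tilde\delta=0$, and hence $a_i(k)=0$ for $k\ge n$. If $A$ is nonsingular, then so is $\tilde A$, and $a_i$ vanishes identically. Assumption 3 now gives $i\notin\mathcal A^*$. ∎

Condition (1) implies (C1). Theorem 1 also gives detection, since an attack is present exactly when some sensor is inconsistent.

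**Remark 2.** By the last sentence of Proposition 1, a *single* attack-free sample at a time $k\ge M+\bar n+n-1$ forces the attack on a consistent sensor to have the form $C_iA^k\delta$, almost surely. These are the classical undetectable attacks [2]. They cannot be seen in that sensor's data even if the model is known.

### C. Attack Identification Algorithm

**Algorithm 1.** The inputs are the data and $\bar n$. For each $i\in\mathcal P$, do the following.

1. Find the least $d\in[0,\bar n]$ for which the linear system (4) is solvable. If there is none, flag sensor $i$.
2. Otherwise, compute the minimum-norm solution. Flag sensor $i$ if its observer form is not controllable. A model of order zero counts as controllable.

Return the set of flagged sensors.

Under the hypotheses of Theorem 1, the algorithm returns $\mathcal A^*$ almost surely. Indeed, an unflagged sensor is consistent, so it is not compromised. For an uncompromised sensor, a model of order $n_i$ fits, and by Proposition 1 every fitting model has transfer function $G$. Step 1 therefore finds $d=n_i$, and the model in Step 2 is minimal.

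Solvability of (4) is monotone in $d$, so Step 1 can use bisection. Each linear system costs $O(Nm^2\bar n^2)$ operations, and the controllability test costs $O(m\bar n^3)$. Since $N\ge\bar n$, the total in exact arithmetic is
$$O\big(pNm^2\bar n^2\log(\bar n+1)\big).$$
By comparison, [1, Algorithm 2] examines $2^p$ sensor subsets and on the order of $N^2$ pairs of windows.

## IV. Minimal Length of the Attack-Free Interval

We now show that no method works uniformly with shorter intervals. Define
$$\tau^*(k_0)\triangleq\max\{\bar n,\ M-\max\{k_0-1,0\}\},$$
except that $\tau^*(3)\triangleq2$ when $m=\bar n=1$.

Fix $m$, $p$, $\bar n$, $N$, $\varphi$, and a nonempty interval $\mathcal K_0=[k_0,k_0+\tau-1]\subsetneq[0,N-1]$. Fix also a measurable nominal control law, which may be open-loop or use the past inputs and the outputs received so far.

An *identifier* is a measurable map from the data to subsets of $\mathcal P$. It is *reliable* if it returns $\mathcal A^*$ almost surely for every controllable and observable system with $n\le\bar n$ and nonsingular $A$, every initial state, and every causal attack that vanishes on $\mathcal K_0$.

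**Theorem 2.** *Under Assumption 2, a reliable identifier exists if and only if $\tau\ge\tau^*(k_0)$. More precisely:*

1. *If $\tau\ge\tau^*(k_0)$, then Algorithm 1 is reliable.*
2. *If $\tau<\tau^*(k_0)$, consider any identifier that almost surely returns $\emptyset$ on attack-free data, for every system in this class and every initial state. For some such system and initial state, there is a causal attack vanishing on $\mathcal K_0$ for which, almost surely, $\mathcal A^*=\mathcal P$ and the identifier returns $\emptyset$.*

*Proof.* See Appendix D. ∎

Below the threshold, even detection fails, and knowing $\mathcal K_0$ does not help. The converse is a worst-case statement whose proof uses $p$ identical sensors. A particular plant with diverse sensors may admit shorter intervals.

## V. Numerical Comparison

The table evaluates the sufficient conditions for $n=20$ and $\bar n=24$. The column $m=1$ corresponds to the dimensions simulated in [1], where $q=25$ and $N=1000$.

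| Condition | $m=1$ | $m=5$ |
|---|---|---|
| [1, Theorem 1] | $\tau\ge89$ | $\tau\ge269$ |
| (C1) | $\tau\ge68$ | $\tau\ge164$ |
| (C2) | $\tau\ge24$, $\ k_0+\tau\ge73$ | $\tau\ge24$, $\ k_0+\tau\ge169$ |
| (C3) | $\tau\ge20$, $\ k_0+\tau\ge116$ | $\tau\ge20$, $\ k_0+\tau\ge212$ |

Under (C2) and (C3), additional inputs affect only how early the interval may occur. They do not increase its required length.

## VI. Conclusion

For controllable, noise-free linear systems with a known order bound, a nonsingular state matrix, and a watermarked input, we determined the worst-case length of the attack-free interval needed to identify causal sensor attacks. This length falls from $(m+2)\bar n$ at the start of the record to $\bar n$, and a sensor-by-sensor test attains it.

The proofs use exact data and give no conditioning bounds, so a version for noisy data remains open. Sharper thresholds for generic plants with several sensors are another open question.

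## Appendix A. Proof of Lemma 1

There are countably many polynomials with rational coefficients in the generators of $\mathbb F_r$ and the entries of $u(r)$. Conditional on the history in Assumption 2, the generators are fixed and $u(r)$ has a density. Each of these polynomials is then either identically zero in $u(r)$ or nonzero almost surely. A countable union over the polynomials and over $r$ proves genericity.

For the second claim, we use the following standard fact [14, Ch. VIII, §5]. If $\mathbb K\subseteq\mathbb L\subseteq\mathbb R$ are fields, then every derivation $\mathbb K\to\mathbb R$ extends to $\mathbb L$. Its values may be prescribed arbitrarily on any subset of $\mathbb L$ that is algebraically independent over $\mathbb K$.

Start with the zero derivation on $\mathbb F_r$, and extend it along
$$\mathbb F_r\subseteq\mathbb F_{r+1}\subseteq\dots\subseteq\mathbb F_{N-1}\subseteq\mathbb R.$$
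Genericity allows us to prescribe $\partial_ru(r)=e$ at the first step and $\partial_ru(k)=0$, $k>r$, at the later steps. ∎

## Appendix B. Proof of Lemma 2

Let $\theta$ be the fitting model. We first show that if $\mathcal H_t=\mathcal H_{t+1}$ and $t+2\le N$, then $\mathcal H_{t+1}=\mathcal H_{t+2}$. Here $t\ge1$, because $(0,0,1)\in\mathcal H_0\setminus\mathcal H_1$.

The linear equations defining $\mathcal H_t$ have coefficients in $\mathbb F_{t-1}$. Hence $\mathcal H_t$ has a basis with coefficients in that field. For such a basis element $v=(\alpha,\beta,\gamma)$,
$$0=[\rho(v)]_t=-[\beta]_1u(t-1)+f,\qquad f\in\mathbb F_{t-1}.$$
Genericity gives $[\beta]_1=0$. By linearity, this holds throughout $\mathcal H_t$.

Now take any $v=(\alpha,\beta,\gamma)\in\mathcal H_{t+1}$. We have $\alpha(0)=0$, $\beta=O(z^2)$, and $\gamma(0)=-[\rho(v)]_0=0$. Thus $v/z\in\mathcal V_{\bar n}$ and $\rho(v/z)=O(z^t)$. It follows that
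$$v/z-[\alpha]_1\theta\in\mathcal H_t=\mathcal H_{t+1}.$$
Since $\theta$ fits, $\rho(v/z)=O(z^{t+1})$, and so $v\in\mathcal H_{t+2}$.

The chain $\mathcal H_0\supseteq\mathcal H_1\supseteq\cdots$ therefore decreases strictly until it becomes constant. Its last member $\mathcal H_N$ contains the $\bar n-d$ independent elements $z\theta,\dots,z^{\bar n-d}\theta$. Hence there are at most $M-(\bar n-d)=(m+1)\bar n+d$ strict steps. ∎

## Appendix C. Proof of Proposition 1

Let $\theta=(\alpha,\beta,\gamma)\in\mathcal V_{\bar n}$ be a fitting model. Suppose, for contradiction, that
$$E\triangleq\frac\beta\alpha-G=\frac{\alpha^*\beta-\alpha\beta^*}{\alpha\alpha^*}\ne0 .$$
The numerator has degree at most $\bar n+n$ and no constant term. Hence $\nu\triangleq\operatorname{ord}E$ satisfies
$$1\le\nu\le\bar n+n\le2\bar n. \tag{6}$$
We treat (C1) using only the attack-free interval. For (C3) and (C2), we differentiate the model with respect to the inputs.

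### Case 1: Condition (C1)

Restrict the record to sensor $i$ and to $\mathcal K_0$, and move the time origin to $k_0$. The result is a generic attack-free record of length $\tau$, with initial state $\xi\triangleq x(k_0)\in\mathbb F_{k_0}^n$. By (4), $\theta$ fits this record after $\gamma$ is adjusted.

Let $\mathbb L$ be the countable field generated by the plant, $\xi$, these data, and the coefficients of $\theta$. Prolong the record by $2\bar n+1$ attack-free samples, choosing the entries of the new inputs algebraically independent over $\mathbb L$. The prolonged record is generic and has length $N'=\tau+2\bar n+1$. A model $\theta^*=(\alpha^*,\beta^*,\gamma^*)$ of order $n_i$ fits it.

Lemma 2 and (C1) give $\theta-\theta^*\in\mathcal H_\tau=\mathcal H_{N'}$. Thus $\theta$ also fits the prolonged record, and
$$EU=F_\xi-\gamma/\alpha+O(z^{N'}).$$
The coefficient of $z^{\tau+\nu}$ shows that $[E]_\nu u(\tau)\in\mathbb L$. Since $[E]_\nu$ is a nonzero row over $\mathbb L$, this contradicts the choice of $u(\tau)$.

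### Case 2: Condition (C3), with any $\tau\ge1$

We return to the original record and derive an identity that is also used in Case 3. Put $k_1\triangleq k_0+\tau-1$. Choose a standard basis vector $e$ such that $c\triangleq[E]_\nu e\ne0$. Let $\partial_r$ be given by Lemma 1, and set $v_r\triangleq\partial_r\theta$. Since $\alpha(0)=1$, we have $v_r\in\mathcal H_0$.

For $k\le r$, the number $a_i(k)$ lies in $\mathbb F_r$, and for $k\in\mathcal K_0$ it is zero. Therefore,
$$[\partial_rD]_k=0\quad\text{for }k\in[0,r]\cup\mathcal K_0. \tag{7}$$

The coefficients of $G$ and $F_{x(0)}$ lie in $\mathbb F_0$, so (3) gives $\partial_rY\equiv z^rGe+\partial_rD$. Applying $\partial_r$ to $\alpha Y-\beta U-\gamma\equiv0$ then yields
$$\rho(v_r)/\alpha\equiv z^rEe-\partial_rD. \tag{8}$$
In particular,
$$v_r\in\mathcal H_{r+1},\qquad [\rho(v_r)/\alpha]_k=[z^rEe]_k\quad\text{for }k\in\mathcal K_0. \tag{9}$$

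Now suppose that $k_0+\tau\ge M+\bar n+n$, and take $r=k_1-\nu$. By (6), $r+1\ge M$. Lemma 2 then gives $v_r\in\mathcal H_N$, that is, $\rho(v_r)\equiv0$. But (9) gives $[\rho(v_r)/\alpha]_{k_1}=c\ne0$, a contradiction.

### Case 3: Condition (C2)

Here $k_1\ge M$ and $\tau\ge\bar n$. We show in four steps that $(m,\bar n,k_0,\tau)=(1,1,3,1)$, which (C2) excludes.

**Step 1: $\nu>\tau$.** Suppose that $\nu\le\tau$, and take $r=k_1-\nu$. Then $r\ge0$ by (6), and $r\ge k_0-1$. By (7), $\partial_rD=O(z^{k_1+1})$. Thus (8) gives $\operatorname{ord}\rho(v_r)=k_1$, so $v_r\in\mathcal H_{k_1}\setminus\mathcal H_{k_1+1}$. Since $k_1\ge M$, this contradicts Lemma 2. Hence $\nu\ge\tau+1\ge\bar n+1$.

**Step 2: $\nu=\bar n+1$.** Define
$$r_0\triangleq k_1-\bar n+1-\nu\ \ge\ (m+1)\bar n+1-\nu\ \ge\ 1, \tag{10}$$
$$\mathcal W\triangleq\{(\alpha',\beta',\gamma')\in\mathcal H_{r_0+1}:\ \alpha'G-\beta'=O(z^\nu)\}.$$
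Applying $\partial_r$ to $\alpha G-\beta=O(z^\nu)$ and using (9) shows that $v_{r_0},\dots,v_{r_0+\bar n-1}\in\mathcal W$.

The last $\bar n$ times in $\mathcal K_0$ are $r_0+\nu+j'$ with $j'\in[0,\bar n-1]$. By (9), the coefficient of $\rho(v_{r_0+j})/\alpha$ at such a time is zero for $j'<j$ and equals $c$ for $j'=j$. These $\bar n$ elements are therefore linearly independent, and
$$\dim\mathcal W\ge\bar n. \tag{11}$$

To bound $\dim\mathcal W$ from above, define for $\mu\ge\bar n+1$
$$\mathcal T_\mu\triangleq\{f\in\mathbb R[z]:\ \deg f\le\bar n,\ [fG]_j=0\text{ for }\bar n<j<\mu\}.$$
These spaces decrease with $\mu$, all contain $\alpha^*$, and $\dim\mathcal T_{\bar n+1}=\bar n+1$.

Once two consecutive spaces coincide, the chain is constant. To see this, suppose that $\mathcal T_\mu=\mathcal T_{\mu+1}$ and $f\in\mathcal T_{\mu+1}$, and put $g=(f-f(0)\alpha^*)/z$. Then $[gG]_j=[fG]_{j+1}$ for $j\ge\bar n$. Hence $g\in\mathcal T_\mu=\mathcal T_{\mu+1}$, which gives $f\in\mathcal T_{\mu+2}$.

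Since $\alpha G=\beta-\alpha E$, we have $\alpha\in\mathcal T_\nu\setminus\mathcal T_{\nu+1}$. All earlier inclusions are thus strict, and
$$\dim\mathcal T_\nu\le2\bar n+2-\nu .$$

For an element of $\mathcal W$, the component $\alpha'$ lies in $\mathcal T_\nu$ and vanishes at zero. The latter condition removes one dimension, because $\alpha^*(0)=1$. Since $\nu>\bar n$, we have $\beta'=(\alpha'G)_{\le\bar n}$. The coefficients of $\gamma'$ up to degree $r_0$ are determined by $\alpha'$ and $\beta'$. Consequently,
$$\dim\mathcal W\le(2\bar n+1-\nu)+\max\{0,\bar n-r_0-1\}.$$
By (10), $\bar n-r_0-1\le\nu-\bar n-2$. If $\nu\ge\bar n+2$, we obtain $\dim\mathcal W\le\bar n-1$, contrary to (11). Thus $\nu=\bar n+1$. Step 1 and (10) now give
$$\tau=\bar n,\qquad r_0=k_0-\bar n-1\ge m\bar n. \tag{12}$$

**Step 3: $\gamma=0$, $m=1$, and $k_0=2\bar n+1$.** Since $r_0\ge\bar n$, an element of $\mathcal W$ is determined by its first component. The independence proved in Step 2 therefore shows that
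$$\partial_{r_0}\alpha,\dots,\partial_{r_0+\bar n-1}\alpha\ \text{ form a basis of }\operatorname{span}\{z,\dots,z^{\bar n}\}. \tag{13}$$
For each $j\in[0,\bar n-1]$, the space $\mathcal W$ thus contains an element $(z^{\bar n-j},\,z^{\bar n-j}G_{\le j},\,\gamma')$. Its residual vanishes in degrees $\bar n,\dots,r_0$, where $\gamma'$ does not contribute. Hence
$$[Y-G_{\le j}U]_{j+s}=0\quad\text{for }j\in[0,\bar n-1],\ s\in[0,r_0-\bar n]. \tag{14}$$

Taking $s=0$ gives $Y=GU+O(z^{\bar n})$. Then
$$\gamma\equiv\alpha Y-\beta U=-\alpha EU+O(z^{\bar n})=O(z^{\bar n}),$$
so $\gamma=0$. It follows that $Y\equiv(G+E)U=GU+O(z^{\bar n+1})$.

Suppose that $r_0>\bar n$. Taking $s=1$ in (14) gives $[G]_{j+1}u(0)=0$ for all $j\in[0,\bar n-1]$. By genericity, $G=O(z^{\bar n+1})$. The polynomials $\beta^*=\alpha^*G$ and $\beta=\alpha(G+E)$ are then $O(z^{\bar n+1})$ and have degree at most $\bar n$, so both vanish. This gives $E=0$, a contradiction. Thus $r_0=\bar n$, and (12) yields $m=1$ and $k_0=2\bar n+1$.

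**Step 4: $\bar n=1$.** Now $\mathcal K_0=[2\bar n+1,3\bar n]$. Take $r=2\bar n-1$ and write $v_r=(\alpha',\beta',0)$. By (7),
$$\partial_rD=\eta z^{2\bar n}+O(z^{3\bar n+1})$$
for some $\eta\in\mathbb R$.

Put $\Delta\triangleq\alpha'\beta-\alpha\beta'$. Since $\alpha Y\equiv\beta U$, we have $\alpha\rho(v_r)\equiv\Delta U$. Thus (8) becomes
$$\Delta U=\alpha^2\big(-\eta z^{2\bar n}+cz^{3\bar n}\big)+O(z^{3\bar n+1}).$$
Because $u(0)\ne0$ and $\deg\Delta\le2\bar n$, this forces $\Delta=\kappa z^{2\bar n}$ for some $\kappa\in\mathbb R$. Hence
$$\kappa U=\alpha^2(-\eta+cz^{\bar n})+O(z^{\bar n+1}),$$
and $c\ne0$ implies $\kappa\ne0$.

If $\bar n\ge2$, the coefficients of $z^0$ and $z^1$ give
$$[\alpha]_1=\frac{u(1)}{2u(0)}\in\mathbb F_2 .$$
Since $r_0=\bar n\ge2$, every polynomial in (13) then has zero coefficient at $z$, which is impossible for a basis. Therefore $\bar n=1$, and $(m,\bar n,k_0,\tau)=(1,1,3,1)$. ∎

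## Appendix D. Proof of Theorem 2

If $\tau\ge\tau^*(k_0)$, then (C1) holds when $k_0=0$, and (C2) holds when $k_0\ge1$. The first statement follows from Theorem 1 and Section III-C.

For the second statement, we use $p$ copies of one sensor and attack them identically. It then suffices to consider one scalar output. Under any causal attack, including the zero attack, the input record $u$ has an everywhere positive density. A set of input records thus has probability zero exactly when it is Lebesgue null.

If $\tau<\tau^*(k_0)$, one of the following three cases occurs.

### Case 1: $k_0+\tau\le M$ and $(k_0,\tau)\neq(0,M)$

Put $t=0$ if $k_0\ge1$, and $t=\tau$ otherwise. Then $t\notin\mathcal K_0$ and $t<\min\{M,N\}$. If $N<M$, append samples that the identifier ignores. We may thus assume $N\ge M$.

Identify the models of order $\bar n$ with points $\theta\in\mathbb R^M$. Almost every $\theta$ is minimal and has a nonsingular state matrix. Let $\mathcal Z$ be the set of pairs $(u,\theta)$ whose attack-free data make the identifier return a nonempty set. By hypothesis and Fubini's theorem, $\mathcal Z$ is null.

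Let $\Psi_u(\theta)\in\mathbb R^M$ collect the first $M$ outputs of $\theta$ under the input $u$. This map is polynomial. For $\zeta\in\mathbb R^M$, the equation $\Psi_u(\theta)=\zeta$ is equivalent to $\rho(\theta)=O(z^M)$ for the data $(u,\zeta)$. This is a square linear system in $\theta$, whose determinant $P(u,\zeta)$ is a polynomial.

For minimal $\theta$ and generic $u$, apply Proposition 1 under (C1) to the first $M$ attack-free samples. Every model of order $\bar n$ that fits them has the transfer function of $\theta$, and hence equals $\theta$. Therefore $P(u,\Psi_u(\theta))\ne0$.

It follows that, for almost every $u$, both $P(u,\cdot)$ and $P(u,\Psi_u(\cdot))$ are nonzero polynomials. The map $\Psi_u$ is a bijection between the complements of their zero sets, with a rational inverse. It is thus a diffeomorphism between open sets of full measure.

Fix $\varepsilon\ne0$, and let $e_t\in\mathbb R^M$ be the unit vector for time $t$. For the true model $\theta$, define
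$$\hat\theta\triangleq\Psi_u^{-1}\big(\Psi_u(\theta)+\varepsilon e_t\big).$$
This is defined for almost every $(u,\theta)$. Under the map $(u,\theta)\mapsto(u,\hat\theta)$, preimages of null sets are null.

The attacker adds $\varepsilon$ at time $t$ and leaves the other samples before time $M$ unchanged. From time $M$ onward, it transmits the output of $\hat\theta$. The attack is causal, since $\hat\theta$ depends only on $\theta$ and $u(0),\dots,u(M-2)$. It is nonzero and vanishes on $\mathcal K_0\subseteq[0,M-1]$.

The received data are the attack-free data of $\hat\theta$. By Fubini's theorem, for almost every $\theta$ we have $(u,\hat\theta)\notin\mathcal Z$ almost surely. For any such $\theta$, the identifier returns $\emptyset$ almost surely.

### Case 2: $k_0+\tau>M$ and $\tau<\bar n$

Take a minimal single-output system of order $\bar n$ with nonsingular $A$. Since $\tau<\bar n$, there is $\delta\ne0$ such that $CA^k\delta=0$ for all $k\in\mathcal K_0$. The attack $a(k)=CA^k\delta$ is nonzero, because the system is observable and $N\ge\bar n$. It produces the attack-free data of the initial state $x(0)+\delta$, so the identifier returns $\emptyset$ almost surely.

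### Case 3: $(m,\bar n,k_0,\tau)=(1,1,3,1)$

Take $A=\lambda\ne0$, $B=C=1$, and $x(0)=0$. The first four attack-free outputs are
$$0,\qquad u(0),\qquad \lambda u(0)+u(1),\qquad \lambda^2u(0)+\lambda u(1)+u(2).$$
At time $2$, the attacker computes
$$\hat\lambda\triangleq-\lambda-u(1)/u(0).$$
From then on, it transmits the output of the plant with parameter $\hat\lambda$.

The first two outputs do not depend on the parameter, so the whole received record is an attack-free record of that plant. Moreover,
$$\hat\lambda^2u(0)+\hat\lambda u(1)=\lambda^2u(0)+\lambda u(1).$$
Hence $a(3)=0$, while $a(2)=(\hat\lambda-\lambda)u(0)\ne0$ almost surely.

The identifier returns $\emptyset$ on the attack-free data of almost every pair $(u,\lambda)$. The map $(u,\lambda)\mapsto(u,\hat\lambda)$ preserves Lebesgue measure. For almost every $\lambda$, the identifier therefore returns $\emptyset$ almost surely under this attack. ∎

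## References

[1] T. Shinohara, K. H. Johansson, and H. Sandberg, "Detection and identification of sensor attacks using partially attack-free data," arXiv:2510.02183, 2025.

[2] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, no. 11, 2013.

[3] Y. Mo, R. Chabukswar, and B. Sinopoli, "Detecting integrity attacks on SCADA systems," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 4, 2014.

[4] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[5] V. Krishnan and F. Pasqualetti, "Data-driven attack detection for linear systems," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[6] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

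[7] J. Kim and J. Lavaei, "System identification from partial observations under adversarial attacks," arXiv:2504.00244, 2025.

[8] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: From finite time series to linear system," arXiv:2405.18962, 2024.

[9] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[10] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, 2005.

[11] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

[12] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[13] W. B. Gragg and A. Lindquist, "On the partial realization problem," *Linear Algebra Appl.*, vol. 50, 1983.

[14] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.
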